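\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[title]{appendix}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\Vcal{\mathcal V}
\def\Acal{\mathcal A}
\def\Rcal{\mathcal R}
\def\Tcal{\mathcal T}
\def\Ent{{\rm Ent}}
\def\TV{{\rm TV}}
\def\argmin{\mathop{\rm argmin}}

\begin{document}
\title{Every Language Has a Stable Token Predictor:\\ Existence, Optimality, and Representation Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Theories of representation learning by token prediction assume that the contextual representation varies smoothly with its context. We show that, for next-token prediction, such stability can always be achieved. For every distribution on token sequences and every $\eta>0$, there is a predictor that gives each sequence at least $1-\eta$ times its original probability and is stable on all inputs: the total Bhattacharyya distance by which an edit moves its predictions is at most the description length of the edit, up to a logarithmic overhead. In particular, replacing any $\delta$ fraction of the tokens of any sequence changes the predictions by $O(\delta\log(d/\eta\delta))$ in mean squared Hellinger distance, where $d$ is the vocabulary size, at every sequence length. The bound is sharp. For an arbitrary graph of prompt rewrites with spectral radius $\lambda$, the minimax instability is $(1+o(1))\log\lambda$. We then show that stability can be attained without changing a given softmax head, that it can be measured in the Hellinger geometry of tokens or in learned embeddings, and that every language is the fixed point of an input-driven contraction whose optimal gap we determine up to a constant. If one-way functions exist, stable predictors cannot in general be computed efficiently.
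\end{abstract}

\section{Introduction}
\label{sc:intro}
Neural language models rest on the premise that similar contexts should lead to similar predictions \citep{bengio2003}. Much of their theory relies on the same premise. Stable recurrent networks are required to be contractive \citep{miller2019}, equilibrium models need a well-behaved fixed point \citep{bai2019}, and Transformers are biased toward functions of low sensitivity \citep{hahn2020,hahn2024}. Yet the conditional distributions of a language need not be smooth at all, since one token can change everything that follows it. It is therefore unclear which languages these theories describe, and how much accuracy is lost by insisting on stability.

The question arises sharply in the framework of \citet{wang2026}. That work shows that token prediction organizes token embeddings by the Hellinger distance between their contextual distributions. It then observes that this geometry does not by itself make the contextual representation stable under changes of context, and it adds a self-consistency and contraction assumption to obtain an approximation theory. It leaves open whether an accurate and stable representation exists. Experience with classification suggests that it may not, because robustness there can cost accuracy \citep{tsipras2019} and data \citep{schmidt2018}.

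In this paper, we show that next-token prediction has no such trade-off. Let $P$ be any distribution on sequences of $m$ tokens from a vocabulary of size $d$. It may be the population distribution or a trained model. Our first set of results gives, for each $0<\eta<1$, a distribution $Q\ge(1-\eta)P$ whose next-token distributions $q_j(X)=Q(\cdot|X_{<j})$ satisfy
\begin{equation}
\label{eq:modulus}
{1\over m}\sum_{j=1}^mH^2\left(q_j(X),q_j(Y)\right)\le\omega_\eta(\delta):=\delta\log{250\,d\over\eta\,\delta}
\end{equation}
for \emph{every} pair of sequences $X,Y$ that differ in a $\delta$ fraction of positions. Here $H$ is the Hellinger distance. The modulus $\omega_\eta$ depends on neither $P$ nor $m$, and the loss in accuracy is about $\eta$ nats for the entire sequence. Similar bounds hold for insertions and deletions. For any graph $G$ of prompt rewrites, such as paraphrases or reorderings of examples, the total change along every continuation is at most $\log\lambda(G)+O(\log(2/\eta))$, where $\lambda(G)$ is the spectral radius. A lower bound for every graph shows that the leading term is exact, including its constant.

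Our second set of results concerns representations. Any bounded encoder can be replaced by a stable one with the same token embeddings and width, at an arbitrarily small cost per token. Stability can also be measured in the token geometry of \citet{wang2026}, so that replacing every token by a close enough synonym barely moves the predictions. Neither statement needs a curvature or token-frequency condition. Moreover, every language has a self-consistent representation with contraction gap of order $1/\sqrt{\log(md)}$, and this order is optimal. Our final set of results gives downstream guarantees and a computational limit. If one-way functions exist, then for some easily predicted languages one token moves a nearly linear number of the predictions of every efficient accurate model.

The closest earlier results come from the theory of merging of opinions \citep{blackwell1962,solomonoff1978}. They bound the accumulated Hellinger distance between two predictors on sequences that are typical for one of them, and such convergence can fail on individual sequences even for universal mixtures \citep{hutter2007}. Prediction from noisy histories \citep{weissman2001} controls regret, and randomized smoothing \citep{cohen2019,levine2020} certifies a single output of a model whose input has been degraded. \citet{mohri2026} modify a next-token model, while nearly preserving its distribution, so that decisions based on it have low regret against every adversary. Their goal is similar in spirit, but regret concerns one sequence at a time, whereas stability couples the predictions made on exponentially many different sequences. To our knowledge, no earlier result gives a nontrivial bound of the form \eqref{eq:modulus} on all sequences for arbitrary $P$. Our existence proof combines two classical ideas. One is the normalized geometric mean of two forecasters \citep{vovk1987}. The other is the fixed-point argument behind neutral measures and defensive forecasting \citep{levin1976,day2013,vovk2005}. The new step is to let the two forecasters be the unknown predictor itself, reading a text and an edited copy of it.

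\section{Stability Attainable by Token Prediction}
\label{sc:stability}

\subsection{From Edits of a Context to Changes in Prediction}
Let $\Vcal$ be a vocabulary with $|\Vcal|=d\ge2$. A \emph{language} is a distribution $P$ on sequences $X=[x_1,\ldots,x_m]\in\Vcal^m$, with shorter texts padded. A \emph{predictor} is a family of distributions $q_j(X)=\{q_j(v|X)\}_{v\in\Vcal}$ in which $q_j(X)$ depends only on $X_{<j}$. It defines the distribution $Q(X)=\prod_jq_j(x_j|X)$, and every strictly positive $Q$ defines a predictor. Write $p_j(X)$ for the conditional distributions of $P$ and $L$ for the Kullback--Leibler divergence. The total excess loss of the predictor is
$$
L(P;Q)=\EE_{X\sim P}\sum_{j=1}^mL\left(p_j(X);q_j(X)\right).
$$
We compare predictions by the squared Hellinger distance and the Bhattacharyya distance,
$$
H^2(p,q)=1-\sum_{v}\sqrt{p(v)q(v)}\qquad{\rm and}\qquad D_B(p,q)=-\log\left(1-H^2(p,q)\right).
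$$
We use the standard inequalities $H^2\le D_B$, $2H^2\le L$, and $\TV^2\le2H^2$, where $\TV$ is the total variation distance. The function $\omega_\eta$ in \eqref{eq:modulus}, with $\omega_\eta(0)=0$, is increasing and concave on $[0,1]$.

An individual prediction cannot be stable in general, since it may have to copy the token that was edited. We therefore add the changes over positions, as in the $L_2$ metric of \citet{wang2026}. We consider three kinds of edits. The first substitutes $k$ tokens. The second deletes $k$ tokens and inserts $k$ tokens at arbitrary places. The third is specified by a \emph{rewriting graph}, which is any simple undirected graph $G$, with at least one edge, on prompts $a\in\Vcal^n$, $n<m$. An edge $\{a,b\}$ asks that the predictions along a continuation $c\in\Vcal^{m-n}$ depend little on whether the prompt was $a$ or $b$. We write $\lambda(G)$ for the largest eigenvalue of the adjacency matrix. It is at most the maximum degree.

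Training on noisy text does not give stability. Let $P$ be uniform on the two constant binary sequences, and flip each token independently with a fixed probability in $(0,1/2)$. The optimal prediction for the noisy language is a strictly increasing function of the number of ones minus the number of zeros seen so far. On the alternating sequence this difference stays bounded, and changing the first token shifts it by two at every later position. One substitution thus causes a total change of order $m$.

\subsection{Existence of Stable Predictors}
The following theorem makes no assumption on the language.

\begin{theorem}
\label{thm:stable}
For every language $P$, every $0<\eta<1$, and every rewriting graph $G$, there is a strictly positive distribution $Q$ such that
$$
Q(X)\ge(1-\eta)P(X)\qquad\text{for all }X\in\Vcal^m,
$$
and the following hold simultaneously for all $k\ge1$.
\begin{enumerate}[label=(\alph*)]
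\item If $X$ and $Y$ differ in exactly $k$ positions, then
$$
\sum_{j:\,x_j=y_j}D_B\left(q_j(X),q_j(Y)\right)\le\log\left\{\binom mk(d-1)^k\right\}+\log{12k(k+1)\over\eta}.
$$
Consequently, \eqref{eq:modulus} holds with $\delta=k/m$.
\item If $x_{i_l}=y_{j_l}$ for some $i_1<\cdots<i_{m-k}$ and $j_1<\cdots<j_{m-k}$, then
$$
\sum_{l=1}^{m-k}D_B\left(q_{i_l}(X),q_{j_l}(Y)\right)\le\log\left\{\binom mk^2d^k\right\}+\log{12k(k+1)\over\eta}.
$$
\item If $\{a,b\}$ is an edge of $G$, then for every continuation $c$,
$$
\sum_{j>n}D_B\left(q_j(ac),q_j(bc)\right)\le\log\lambda(G)+\log{12\over\eta}.
$$
\end{enumerate}
\end{theorem}

In (a) and (b), the leading term is the number of nats needed to describe the edit. Neither sequence has to be likely, or even possible, under $P$, and both may be chosen by an adversary who knows $Q$. As an illustration, take $m=d=10^5$ and $\eta=0.01$. The log loss of every document rises by at most $0.0101$ nats, and any one substitution moves the $10^5$ predictions by a total Bhattacharyya distance below $31$. The bound in (c) does not depend on the length of the continuation. If $G$ joins the reorderings of $r$ demonstrations in a prompt, its leading term is at most $\log r!$.

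The predictor is defined by a self-consistency equation. For a text and an edited copy, consider the process that extends both by a common token, drawn from the normalized geometric mean of the two predictions made by $Q$. This process gains probability on $Q$ exactly when the two predictions disagree. We require $Q$ to be a mixture of $P$, a little uniform noise, and all these processes. A mixture cannot fall far behind one of its own components, so the accumulated disagreement is bounded on every sequence. The components depend on $Q$, which makes the requirement a fixed-point problem.

\subsection{The Optimal Cost of an Edit}
Can a more careful construction do better? The next theorem shows that it cannot, for any rewriting graph. This remains true if accuracy is required only on average and stability is required only between sequences that occur in the language.

\begin{theorem}
\label{thm:lower}
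Let $d\ge4$ and $\epsilon>0$. Let $G$ be a rewriting graph with $\lambda=\lambda(G)>e^2$, and suppose $m-n\ge2\log_2\lambda$. There is a language $P$ with the following property. For every predictor with $L(P;Q)\le\epsilon$, there are an edge $\{a,b\}$ and a continuation $c$ with $P(ac),P(bc)>0$ such that
$$
\sum_{j>n}D_B\left(q_j(ac),q_j(bc)\right)\ge\log\lambda-2-70\left(\epsilon\log^2\lambda\right)^{1/3}.
$$
The same inequality holds with $2H^2$ in place of $D_B$.
\end{theorem}

For fixed $\epsilon>0$, Theorems~\ref{thm:stable} and \ref{thm:lower} determine the minimax instability. Under the conditions of Theorem~\ref{thm:lower}, as $\lambda(G)\to\infty$,
$$
\sup_P\ \inf_{Q:\,L(P;Q)\le\epsilon}\ \max_{\{a,b\}\in G,\ c}\ \sum_{j>n}D_B\left(q_j(ac),q_j(bc)\right)=(1+o(1))\log\lambda(G).
$$
The spectral radius can be much smaller than the number of available rewrites. If $D$ variants are each joined to one canonical prompt, the leading term is ${1\over2}\log D$.

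Theorem~\ref{thm:stable}(a) is sharp as well. Put $N_k=\binom mk(d-1)^k$, fix $d\ge4$, and let $k=o(m)$. Join prompts of length $n=m-\lceil2\log_2N_k\rceil=(1-o(1))m$ when they differ in exactly $k$ positions. Then $\lambda=\binom nk(d-1)^k$, and the lower bound is $(1-o(1))\log N_k$ whenever $\epsilon=o(\log N_k)$. Taking instead $n=\lceil m/2\rceil$ and $k=\delta m$, with $\delta\log(d/\delta)$ below a small constant, shows that the order $\delta\log(d/\delta)$ in \eqref{eq:modulus} cannot be improved by any predictor whose excess loss per token tends to zero.

The causal form of the context is essential. Suppose that each token is predicted from all the others, and let $P$ be uniform on binary sequences of even parity. Let $Y$ be $X$ with its first token flipped. For $j\ne1$, the true predictions at $X$ and $Y$ are different point masses, and both contexts are uniformly distributed. If the excess loss per token is $\epsilon_p$, Minkowski's inequality gives
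$$
\left\{\EE_{X,j}H^2\left(q_j(X),q_j(Y)\right)\right\}^{1/2}\ge\sqrt{1-1/m}-\sqrt{2\epsilon_p}.
$$
Thus leave-one-out prediction has no universal modulus of continuity.

\section{Stable Contextual Representations}
\label{sc:representation}

\subsection{Stability under a Fixed Prediction Head}
The predictions in Theorem~\ref{thm:stable} range over the whole simplex. We now require them to have the form $\hat p_E(v|\Theta_j(X))\propto\exp(E_v^T\Theta_j(X))$ for given embeddings $E_v\in\RR^s$. An encoder is causal if $\Theta_j(X)$ depends only on $X_{<j}$.

\begin{assumption}
\label{asp:head}
There are $B_E,B_\Theta>0$ such that:
\begin{enumerate}
\item The token embeddings satisfy $\|E_v\|\le B_E$.
\item The given encoder $\Theta^0$ is causal and satisfies $\|\Theta^0_j(X)\|\le B_\Theta$.
\end{enumerate}
\end{assumption}

These conditions only fix the scale. The given model need not be accurate or well specified, and its encoder may be arbitrarily sensitive.

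\begin{theorem}
\label{thm:head}
Suppose Assumption~\ref{asp:head} holds. Let $\epsilon>0$ and $\eta=\epsilon/(\epsilon+8B_EB_\Theta)$. There is a causal encoder $\Theta$ with values in the same ball of $\RR^s$ such that, for every $X$,
$$
-{1\over m}\sum_{j=1}^m\log\hat p_E(x_j|\Theta_j(X))\le-{1\over m}\sum_{j=1}^m\log\hat p_E(x_j|\Theta^0_j(X))+\epsilon,
$$
and, for all $X,Y$ that differ in a $\delta$ fraction of positions,
$$
{1\over m}\sum_{j=1}^m\|\Theta_j(X)-\Theta_j(Y)\|^2\le{8B_E^2B_\Theta^4\over\epsilon^2}\,\omega_\eta(\delta)
$$
and
$$
{1\over m}\sum_{j=1}^mL\left(\hat p_E(\Theta_j(X));\hat p_E(\Theta_j(Y))\right)\le{2B_E^2B_\Theta^2\over\epsilon}\,\omega_\eta(\delta).
$$
\end{theorem}

Stability therefore requires no additional width in the final representation and no change of token geometry. Because the loss comparison holds sequence by sequence, it holds under every test distribution.

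\subsection{Stability in the Token Geometry}
So far all substitutions have had the same cost. Replacing a token by a near synonym should cost less. Draw $X\sim P$ and a uniform position $J$, and write $x=x_J$ and $C=(J,X_{-J})$ for the target and its two-sided context. Assume that every token type has positive probability $p(v)=\PP(x=v)$. Following \citet{wang2026}, let $p_v$ be the distribution of $C$ given $x=v$, and let
$$
\Gamma_h(v_1,v_2)=H^2(p_{v_1},p_{v_2}).
$$
We consider both this population geometry and the geometry of learned embeddings.

\begin{assumption}
\label{asp:masked}
The embeddings $E$ and an encoder $\Theta^{\rm mask}(C)$ satisfy the following:
\begin{enumerate}
\item The masked-token prediction error satisfies $\EE L\left(\PP(x=\cdot\,|C);\hat p_E(\Theta^{\rm mask}(C))\right)\le\epsilon_p$.
\item For some $\bar B>0$, $\sum_vp(v)\left\|\EE[\Theta^{\rm mask}(C)|x=v]\right\|\le\bar B$.
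\end{enumerate}
\end{assumption}

The second condition holds whenever the encoder is bounded by $\bar B$. Nothing is assumed about how this encoder depends on its input.

\begin{theorem}
\label{thm:geometry}
Let $\epsilon>0$, and consider either of the following choices.
\begin{enumerate}[label=(\alph*)]
\item $\gamma(v_1,v_2)=6(2+\log d)^{3/2}\sqrt{\Gamma_h(v_1,v_2)/\epsilon}$ and $\epsilon_0=0$.
\item $\gamma(v_1,v_2)=4(1+\log d)\bar B\|E_{v_1}-E_{v_2}\|/\epsilon$ and $\epsilon_0=\epsilon_p$, where Assumption~\ref{asp:masked} holds.
\end{enumerate}
There is a next-token predictor with $L(P;Q)\le m(\epsilon_0+\epsilon)+\log2$ such that, for all $X,Y\in\Vcal^m$,
$$
{1\over m}\sum_{j=1}^mH^2\left(q_j(X),q_j(Y)\right)\le\omega_{1/2}\left({1\over m}\sum_{j=1}^m\min\{1,\gamma(x_j,y_j)\}\right).
$$
\end{theorem}

The dissimilarity $\Gamma_h$ describes one substitution in a typical context. Theorem~\ref{thm:geometry} shows that it controls simultaneous substitutions at all positions of every sequence, with no deterioration as $m$ grows. Part (b) says that embeddings learned in a masked prediction head can serve as the input geometry of a stable causal encoder. This gives a quantitative form of the link between embedding sharing and the distributional hypothesis discussed by \citet{bertolotti2024}.

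The geometry must come from two-sided contexts. Suppose that each odd position holds one of two tokens, chosen by a fair coin, and the next position holds a separate marker that identifies the choice. The two tokens have the same distribution of left contexts. A predictor that treats them alike as inputs loses at least $\log2$ at every even position.

\subsection{Consequences for Self-Consistency}
A block that is contractive on the whole state space and does not read the tokens has a fixed point that is independent of the input \citep{lam2026}. We therefore let the block read the tokens, as in equilibrium models \citep{bai2019}. Its sensitivity to them must then be normalized, since otherwise every encoder is a contraction with factor zero.

A \emph{driven representation with factor} $\kappa<1$ is a map $\Tcal(\Psi;X)$ on $\Psi\in(\RR^s)^m$, for some $s$, whose $j$th component depends only on $\Psi_{\le j}$ and $X_{<j}$ and which satisfies
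$$
\|\Tcal(\Psi;X)-\Tcal(\Phi;Y)\|_F\le\kappa\|\Psi-\Phi\|_F+\sqrt{\#\{j:x_j\ne y_j\}}.
$$
It has a unique fixed point $\Theta(X)$ and predicts $q_j(X)=h(\Theta_j(X))$. The head must satisfy $H(h(\theta),h(\theta'))\le\|\theta-\theta'\|$ on the values taken by these fixed points.

\begin{corollary}
\label{cor:contraction}
Every language has a driven representation with $L(P;Q)\le\log2$ and
$$
(1-\kappa)^{-2}=\log(500md).
$$
If $d\ge4$, $m\to\infty$, and $\log d=o(m)$, there are languages for which every driven representation with $L(P;Q)\le\log2$ has $(1-\kappa)^{-2}\ge(1/2-o(1))\log(md)$.
\end{corollary}

In this form, self-consistency and contraction exclude no language, and $O(\sqrt{\log(md)})$ recurrent steps halve the distance to the fixed point. The corollary does not make the block simple. The substantive hypothesis in a recurrent-depth theory is thus that the block can be approximated within a tractable class, and Theorem~\ref{thm:hard} below shows that some such hypothesis is needed.

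\section{Downstream Guarantees and a Computational Limit}
\label{sc:downstream}

\subsection{Learning, Generation, and Classification}
For a preference score $s:\Vcal\to[0,1]$, define the pooled evidence
$$
S_Q(X)={1\over m}\sum_{j=1}^m\sum_{v\in\Vcal}s(v)q_j(v|X),
$$
and define $S_P$ in the same way. This is a sequence-level version of the class evidence of \citet{wang2026}.

\begin{corollary}
\label{cor:downstream}
Let $Q$ be obtained from $P$ by Theorem~\ref{thm:stable}, and put $\eta'=-\log(1-\eta)$.
\begin{enumerate}[label=(\alph*)]
\item For every distribution $P^\ast$, $L(P^\ast;Q)\le L(P^\ast;P)+\eta'$.
\item We have $\TV(P,Q)\le\eta$. For every edge $\{a,b\}$ of $G$, every continuation $c$, and every $t>0$, at most $2t^{-2}\log(12\lambda(G)/\eta)$ positions $j>n$ have $\TV(q_j(ac),q_j(bc))\ge t$.
\item We have $\EE_{X\sim P}|S_Q(X)-S_P(X)|\le\sqrt{\eta'/(2m)}$. For all $X,Y$ that differ in at most $\delta m$ positions, $|S_Q(X)-S_Q(Y)|\le\sqrt{2\omega_\eta(\delta)}$.
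\end{enumerate}
\end{corollary}

Part (a) applies when $P$ is an estimate of $P^\ast$ computed from data. Every finite-sample bound on the excess log loss of an estimator therefore carries over to a stable estimator, with the same sample and an additive error $\eta'$. Part (b) says that generation is nearly unchanged, while a rewrite of the prompt can noticeably alter only a bounded number of predictions along any fixed continuation. Part (c) certifies any decision with a constant evidence margin against a constant fraction of adversarial substitutions, including on inputs outside the training distribution.

\subsection{The Computational Cost of Stability}
The requirements of Theorem~\ref{thm:stable} are convex in the conditional distributions, so a stable predictor solves a convex feasibility problem. That problem has exponential size. The next theorem shows that no efficient general construction exists, in line with computational barriers to robust classification \citep{bubeck2019,degwekar2019}.

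\begin{theorem}
\label{thm:hard}
Suppose there are one-way functions secure against polynomial-size circuits, and fix $0<\alpha<1$. There are languages $P_m$ on $\{0,1\}^m$, with conditional distributions computable in polynomial time, that have the following property. If predictors $Q_m$ are computed by polynomial-size circuits and $L(P_m;Q_m)\le m/10$, then for all large $m$ there are $X,Y$ that differ in one token and satisfy
$$
\sum_{j=1}^mH^2\left(q_j(X),q_j(Y)\right)\ge m^{1-\alpha}.
$$
\end{theorem}

For the same languages, Theorem~\ref{thm:stable} gives a predictor with total excess loss at most $\log2$ for which this sum never exceeds $\log(1000m)$.

\section{Concluding Remarks}
\label{sc:conclusion}
Accurate next-token prediction is compatible with stability for every language. The influence that an edit must be allowed to have is its description length or, for a general system of rewrites, the logarithm of a spectral radius. Stability of this kind is compatible with a given softmax head, and it can be measured in the token geometry that masked prediction recovers. When a model is more sensitive than this, the cause lies in its architecture, its training, or its computational budget, since the distribution of the data does not require it.

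These are existence results, and they do not say that gradient training finds a stable predictor. They also bound a sum over positions, so one important prediction can still be reversed by one edit. Two questions remain open. The first is to identify natural classes of languages for which stable predictors are efficiently computable. The second concerns the Lipschitz constant in Hamming distance, which is of order $\log(md)$ when the total excess loss is bounded. We do not know whether it can be made independent of $m$ when a fixed positive excess loss per token is allowed.

\begin{appendices}
\section{Proof}

\subsection{Proof of Theorem~\ref{thm:stable}}
A \emph{comparison} is a triple $\tau=(X,Y,A)$, where $A$ is a set of pairs of positions. For strictly positive $Q$, define
$$
\Delta_Q(\tau)=\sum_{(i,j)\in A}D_B\left(q_i(X),q_j(Y)\right)\qquad{\rm and}\qquad M_Q(\tau)=\sqrt{Q(X)Q(Y)}\,e^{\Delta_Q(\tau)}.
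$$
Let $\Rcal_k^a$, $\Rcal_k^b$ for $1\le k\le m$, and $\Rcal^c$ be the finite families of comparisons that appear in parts (a), (b), and (c), with $(X,Y)$ an ordered pair. Assign to these families the numbers
$$
\lambda(\Rcal^a_k)=\binom mk(d-1)^k,\qquad\lambda(\Rcal^b_k)=\binom mk^2d^k,\qquad\lambda(\Rcal^c)=\lambda(G),
$$
and the weights $\pi(\Rcal_k^a)=\pi(\Rcal_k^b)=1/(3k(k+1))$ and $\pi(\Rcal^c)=1/3$. The weights sum to at most one.

\begin{lemma}
\label{lm:mass}
For each of these families $\Rcal$ and every strictly positive $Q$, we have $\sum_{\tau\in\Rcal}M_Q(\tau)\le\lambda(\Rcal)$.
\end{lemma}
\begin{proof}
For positive distributions $q,q'$ on $\Vcal$,
\begin{equation}
\label{eq:steps}
\sum_v\sqrt{q(v)q'(v)}\,e^{D_B(q,q')}=1,\qquad\sum_{v\ne v'}\sqrt{q(v)q'(v')}\le d-1,\qquad\sum_v\sqrt{q(v)}\le\sqrt d.
\end{equation}
These follow from the definition of $D_B$, the inequality $\sqrt{q(v)q'(v')}\le(q(v)+q'(v'))/2$, and the Cauchy--Schwarz inequality, respectively.

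For $\Rcal_k^a$, fix the set $I$ of positions where $X$ and $Y$ differ. Then
$$
M_Q(\tau)=\prod_{j\notin I}\sqrt{q_j(x_j|X)q_j(x_j|Y)}\,e^{D_B(q_j(X),q_j(Y))}\prod_{j\in I}\sqrt{q_j(x_j|X)q_j(y_j|Y)}.
$$
The $j$th factor depends only on $X_{\le j}$ and $Y_{\le j}$, and its distributions $q_j(X),q_j(Y)$ do not depend on $(x_j,y_j)$. Sum over $(x_m,y_m)$, then over $(x_{m-1},y_{m-1})$, and so on. By \eqref{eq:steps}, a position outside $I$ contributes one and a position in $I$ contributes at most $d-1$. There are $\binom mk$ choices of $I$.

For $\Rcal_k^b$, fix the indices $(i_l,j_l)$, for which there are $\binom mk^2$ choices. Read the two sequences from left to right in steps of three kinds: an unmatched token of $X$, an unmatched token of $Y$, or a matched pair. A matched pair is read only after all earlier tokens of both sequences. Then $M_Q(\tau)$ is a product of one factor per step, and each factor depends only on the tokens read up to that step. Sum from the last step backward. By \eqref{eq:steps}, each matched pair contributes one and each of the $2k$ unmatched tokens contributes at most $\sqrt d$.

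For $\Rcal^c$, summing over the continuation in the same way leaves $\sqrt{Q(a)Q(b)}$, where $Q(a)$ is the probability of the prompt $a$. The vector $\psi=(\sqrt{Q(a)})_a$ has norm at most one. Hence the total is $\psi^TA_G\psi\le\lambda(G)$, where $A_G$ is the adjacency matrix.
\end{proof}

The next lemma lets the language depend on the predictor, which is needed for Theorem~\ref{thm:head}. Theorem~\ref{thm:stable} is the case $P[Q]=P$.

\begin{lemma}
\label{lm:fixed}
Let $0<\eta<1$, and let $Q\mapsto P[Q]$ be a continuous map from strictly positive distributions to distributions on $\Vcal^m$. There is a strictly positive $Q\ge(1-\eta)P[Q]$ that satisfies (a), (b), and (c) of Theorem~\ref{thm:stable}, including \eqref{eq:modulus}.
\end{lemma}
\begin{proof}
For $\tau\in\Rcal$, put $w_\tau=\eta\pi(\Rcal)/(2\lambda(\Rcal))$. Sums over $\tau$ run over the disjoint union of the families. Lemma~\ref{lm:mass} gives
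$$
S(Q):=\sum_\tau w_\tau M_Q(\tau)\le\eta/2.
$$
Let $U$ be the uniform distribution on $\Vcal^m$, let $\mathbf 1_X$ be the point mass at $X$, and define
$$
F(Q)=(1-\eta)P[Q]+(\eta-S(Q))U+\sum_{\tau=(X,Y,A)}w_\tau M_Q(\tau){\mathbf 1_X+\mathbf 1_Y\over2}.
$$
Then $F(Q)$ is a probability distribution and $F(Q)\ge\eta U/2$. The set of distributions $Q\ge\eta U/2$ is nonempty, compact, and convex. On this set all conditional probabilities are bounded away from zero, so $F$ is continuous. By Brouwer's theorem, $F$ has a fixed point $Q$.

All terms of $F(Q)$ are nonnegative. Hence $Q\ge(1-\eta)P[Q]$, and for every $\tau=(X,Y,A)$ both $Q(X)$ and $Q(Y)$ are at least $w_\tau M_Q(\tau)/2$. Taking their geometric mean gives
$$
\sqrt{Q(X)Q(Y)}\ge{w_\tau\over2}\sqrt{Q(X)Q(Y)}\,e^{\Delta_Q(\tau)}.
$$
Therefore $\Delta_Q(\tau)\le\log\{4\lambda(\Rcal)/(\eta\pi(\Rcal))\}$, which gives the three displayed bounds of the theorem.

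It remains to derive \eqref{eq:modulus}. Use $H^2\le D_B$ at the unedited positions and $H^2\le1$ at the $k$ edited ones. Since $\binom mk\le(em/k)^k$ and $k(k+1)\le e^k$,
$$
\sum_{j=1}^mH^2\left(q_j(X),q_j(Y)\right)\le k\log{emd\over k}+2k+\log{12\over\eta}\le k\log{12e^3md\over\eta k}.
$$
Finally, $12e^3<250$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We build a language in which a prompt determines one half of its continuation and an adjacent prompt determines the other half.

We first construct a distribution on edges. Let $\psi\ge0$ be a unit vector with $\psi^TA_G\psi=\lambda$. Split the vertices into $\Acal_0$ and $\Acal_1$ by fair coins. Let $B$ be the $\Acal_0\times\Acal_1$ block of $A_G$, and let $\psi_0,\psi_1$ be the restrictions of $\psi$. Then $\EE\,\psi_0^TB\psi_1=\lambda/4$ and $\|\psi_0\|\|\psi_1\|\le1/2$. We may therefore fix a split for which the top singular value $\sigma$ of $B$ lies in $[\lambda/2,\lambda]$. Choose nonnegative unit vectors with $B\chi=\sigma\phi$ and $B^T\phi=\sigma\chi$, and define
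$$
\mu(a,b)=\phi(a)B(a,b)\chi(b)/\sigma.
$$
This is the edge distribution of the maximal-entropy walk of \citet{parry1964}. Its marginals are $\phi^2$ and $\chi^2$, and on its support
$$
\mu(b|a)\mu(a|b)=\sigma^{-2}.
$$
Put $T=2\log_2\sigma>0$, $z=(\epsilon T^2)^{1/3}$, and $g=\lceil z\rceil$. On the support of $\mu$, the number $-\log_2\mu(b|a)$ lies in $[0,T]$. This range meets at most $T/g+1$ of the intervals $[ig,(i+1)g)$. Hence, for some multiple $n_1$ of $g$, the set $F$ of edges on which this number lies in $[n_1,n_1+g)$ has $\mu(F)\ge g/(T+g)$. Set $n_0=\max\{0,\lfloor T-n_1-g\rfloor\}$. Then $n_0,n_1\le T\le m-n$, and
\begin{equation}
\label{eq:levels}
n_0+n_1\ge T-g-1,\qquad\mu(b|a)\le2^{-n_1}\ \text{ and }\ \mu(a|b)\le2^{-n_0}\ \text{ on }F.
\end{equation}

Next, we give the prompts short names. Choose maps $u:\Acal_0\to\{0,1\}^{n_0}$ and $w:\Acal_1\to\{0,1\}^{n_1}$ uniformly at random. Call $(a,b)\in F$ good if
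$$
\sum_{b':\,(a,b')\in F,\ w(b')=w(b)}\mu(b'|a)\le8\cdot2^{-n_1}\quad{\rm and}\quad\sum_{a':\,(a',b)\in F,\ u(a')=u(a)}\mu(a'|b)\le8\cdot2^{-n_0}.
$$
By \eqref{eq:levels}, the two sums have expectations at most $2\cdot2^{-n_1}$ and $2\cdot2^{-n_0}$. Markov's inequality shows that each edge of $F$ is good with probability at least $1/2$. Fix $u,w$ for which the set $F'$ of good edges has $\mu(F')\ge g/(2(T+g))$.

We now define the language. Identify four tokens with $\{0,1\}^2$. For bit strings $\bar u,\bar w$, padded with zeros to length $m-n$, let $c(\bar u,\bar w)$ be the continuation whose $t$th token is $(\bar u_t,\bar w_t)$. With probability $1/2$, the language draws $a\sim\phi^2$ and outputs $a\,c(u(a),\bar w)$, where $\bar w$ is uniform on $\{0,1\}^{n_1}$. Otherwise it draws $b\sim\chi^2$ and outputs $b\,c(\bar u,w(b))$, where $\bar u$ is uniform on $\{0,1\}^{n_0}$.

To each good edge associate $X=ac$ and $Y=bc$, where $c=c(u(a),w(b))$. Both have positive probability. We have $P(X)=\phi(a)^22^{-n_1}/2$, so the good edges associated with a given $X$ have total $\mu$-mass at most $16P(X)$. The same holds for $Y$. Let $Q$ satisfy $L(P;Q)\le\epsilon$, and write
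$$
\ell_j(X)=L(p_j(X);q_j(X))\qquad{\rm and}\qquad R(X)=\sum_j\ell_j(X).
$$
Since $R\ge0$ and $\EE_PR\le\epsilon$, we obtain $\sum_{(a,b)\in F'}\mu(a,b)(R(X)+R(Y))\le32\epsilon$. Some good edge therefore satisfies
\begin{equation}
\label{eq:goodedge}
R(X)+R(Y)\le64\epsilon(T+g)/g.
\end{equation}

Fix this edge, and let $\mathcal J=\{n+t:1\le t\le\max(n_0,n_1)\}$. At position $j=n+t$, the true prediction after $a$ knows the first bit and is uniform in the second if $t\le n_1$. The true prediction after $b$ knows the second bit and is uniform in the first if $t\le n_0$. Thus
$$
1-H^2(p_j(X),p_j(Y))=2^{-\nu_j/2}\ge1/2,
$$
where $\nu_j\in\{0,1,2\}$ counts how many of $t\le n_0$ and $t\le n_1$ hold. The quantity $1-H^2(p,q)$ is the inner product of the unit vectors $\sqrt p$ and $\sqrt q$, and $\|\sqrt p-\sqrt q\|^2\le L(p;q)$. Hence
$$
1-H^2(q_j(X),q_j(Y))\le2^{-\nu_j/2}+r_j,\qquad r_j=\sqrt{\ell_j(X)}+\sqrt{\ell_j(Y)}.
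$$
We have $\log(1+2r_j)\le2r_j$, and $2(1-2^{-\nu/2})\ge(\nu/2)\log2$ for $\nu\in\{0,1,2\}$. It follows that both $D_B(q_j(X),q_j(Y))$ and $2H^2(q_j(X),q_j(Y))$ are at least $(\nu_j/2)\log2-2r_j$.

Suppose first that $\epsilon\le T$. Then $\epsilon T\le z^2$ and $\epsilon T^2/g\le z^2$. By the Cauchy--Schwarz inequality and \eqref{eq:goodedge},
$$
\sum_{j\in\mathcal J}r_j\le\sqrt{128\,\epsilon T(T+g)/g}\le16z.
$$
Using \eqref{eq:levels}, $g\le z+1$, and $\sigma\ge\lambda/2$, each of the two sums in the theorem is at least
$$
{T-g-1\over2}\log2-32z\ge\log\lambda-2-33z.
$$
If $\epsilon>T$, then $z>T$, so $\log\lambda-2-33z$ is negative and the same bound holds trivially. Finally, $T\le2\log_2\lambda$ gives $z\le2.03(\epsilon\log^2\lambda)^{1/3}$, and $33\times2.03<70$.

\subsection{Proof of Theorem~\ref{thm:head}}
Let $\Lambda(\theta)=\log\sum_v\exp(E_v^T\theta)$ and $\beta=\epsilon/B_\Theta^2$. For a distribution $q$ on $\Vcal$, define
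$$
\mu(q)=\sum_vq(v)E_v\qquad{\rm and}\qquad\theta(q)=\argmin_{\|\theta\|\le B_\Theta}\left\{\Lambda(\theta)-\mu(q)^T\theta+{\beta\over2}\|\theta\|^2\right\}.
$$
Write $\theta,\mu$ and $\theta',\mu'$ for the values at $q$ and $q'$. Adding the two first-order optimality conditions gives
$$
(\nabla\Lambda(\theta)-\nabla\Lambda(\theta'))^T(\theta-\theta')+\beta\|\theta-\theta'\|^2\le\|\mu-\mu'\|\|\theta-\theta'\|.
$$
The first term equals $L(\hat p_E(\theta);\hat p_E(\theta'))+L(\hat p_E(\theta');\hat p_E(\theta))$. Hence $\|\theta-\theta'\|\le\|\mu-\mu'\|/\beta$, and each divergence is at most $\|\mu-\mu'\|^2/(4\beta)$. Since $\|\mu-\mu'\|^2\le4B_E^2\TV^2(q,q')\le8B_E^2H^2(q,q')$,
\begin{equation}
\label{eq:projection}
\|\theta-\theta'\|^2\le{8B_E^2\over\beta^2}H^2(q,q')\qquad{\rm and}\qquad L(\hat p_E(\theta);\hat p_E(\theta'))\le{2B_E^2\over\beta}H^2(q,q').
\end{equation}

For strictly positive $Q$, set $\Theta_j^Q(X)=\theta(q_j(X))$ and
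$$
N_Q(X)=\sum_{j=1}^m\left(E_{x_j}-\mu(q_j(X))\right)^T\left(\Theta_j^0(X)-\Theta_j^Q(X)\right).
$$
Both encoders are causal, so each summand has conditional mean zero under $Q$. Also, $|N_Q|\le K:=4mB_EB_\Theta$. Therefore
$$
P[Q](X)=Q(X)\left(1+N_Q(X)/K\right)
$$
is a probability distribution, and it is continuous in $Q$ by \eqref{eq:projection}. Apply Lemma~\ref{lm:fixed} and let $\Theta=\Theta^Q$. The two stability bounds follow from \eqref{eq:modulus} and \eqref{eq:projection}. The inequality $Q\ge(1-\eta)P[Q]$ gives, for every $X$,
$$
N_Q(X)\le K\eta/(1-\eta)=m\epsilon/2.
$$
Writing $\mu_j=\mu(q_j(X))$, the difference between the total losses of $\Theta$ and $\Theta^0$ on $X$ is
$$
\sum_{j=1}^m\left[\left(\Lambda(\Theta_j)-\mu_j^T\Theta_j\right)-\left(\Lambda(\Theta_j^0)-\mu_j^T\Theta_j^0\right)\right]+N_Q(X).
$$
By the definition of $\theta(q)$, each bracket is at most $\beta B_\Theta^2/2=\epsilon/2$. The difference is thus at most $m\epsilon$.

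\subsection{Proof of Theorem~\ref{thm:geometry}}
Let $\rho(v,v')$ be the pseudometric $\sqrt{\Gamma_h(v,v')}$ in case (a) and $\|E_v-E_{v'}\|$ in case (b). Let $r=\{\epsilon/(8(2+\log d))\}^{1/2}$ in case (a) and $r=\epsilon/(2\bar B)$ in case (b). We write $\Ent$ for Shannon entropy and $I$ for mutual information.

We first merge nearby tokens by the random partition of \citet{calinescu2005}. Draw $R$ uniformly from $[r/2,r]$ and, independently, a uniform ordering of $\Vcal$. Let $f(v)$ be the first token in this ordering that lies within distance $R$ of $v$. Each cell $f^{-1}(z)$ has diameter at most $2r$. Given $v,v'$, list the tokens as $u_1,\ldots,u_d$ in increasing order of distance to $\{v,v'\}$. Suppose $f(v)\ne f(v')$, and let $u_l$ be the earliest token in the random ordering whose ball of radius $R$ meets $\{v,v'\}$. This ball contains exactly one of the two, so $R$ lies in an interval of length at most $\rho(v,v')$ determined by $u_l$. Moreover, $u_l$ precedes $u_1,\ldots,u_{l-1}$. Hence
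\begin{equation}
\label{eq:cut}
\PP(f(v)\ne f(v'))\le{2\rho(v,v')\over r}\sum_{l=1}^d{1\over l}\le\gamma(v,v').
\end{equation}

For fixed $f$, apply Theorem~\ref{thm:stable} with $\eta=1/2$ to the distribution of $f(X)=[f(x_1),\ldots,f(x_m)]$, and call the result $Q^f$. Let $\pi^f(v|z)=\PP(x=v|f(x)=z)$, taken to be uniform when $z$ is outside the range of $f$. Define the predictor
$$
q_j(v|X)=\EE_f\sum_{z\in\Vcal}q_j^f(z|f(X))\,\pi^f(v|z).
$$
By joint convexity of $H^2$, data processing, and \eqref{eq:modulus},
$$
{1\over m}\sum_jH^2\left(q_j(X),q_j(Y)\right)\le\EE_f\,\omega_{1/2}\left({\#\{j:f(x_j)\ne f(y_j)\}\over m}\right).
$$
The stability bound follows from \eqref{eq:cut}, because $\omega_{1/2}$ is concave and increasing.

For the loss, keep only the term $z=f(x_j)$ and apply Jensen's inequality. This gives
$$
\EE[-\log Q(X)]\le\EE_f\left[\Ent(f(X))+\log2+m\,\Ent(x|f(x))\right].
$$
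For each fixed $f$, the chain rule and the fact that conditioning reduces entropy give
$$
\Ent(X)=\Ent(f(X))+\sum_j\Ent(x_j|X_{<j},f(X))\ge\Ent(f(X))+m\,\Ent(x|f(x),C).
$$
Therefore $L(P;Q)\le\log2+m\,\EE_fI(x;C|f(x))$. It remains to prove $I(x;C|f(x))\le\epsilon_0+\epsilon$ for each $f$.

In case (a), fix a cell with conditional token probabilities $\pi_v$, and let $\bar p=\sum_v\pi_vp_v$. Convexity gives $H^2(p_v,\bar p)\le4r^2$, and clearly $p_v\le\bar p/\pi_v$. We use the inequality $L(p;q)\le2(2+\log\|p/q\|_\infty)H^2(p,q)$ of \citet{birge1998}. The mutual information within the cell is
$$
\sum_v\pi_vL(p_v;\bar p)\le8r^2\sum_v\pi_v\left(2+\log{1\over\pi_v}\right)\le8r^2(2+\log d)=\epsilon.
$$

In case (b), write $\theta=\Theta^{\rm mask}(C)$ and $Z=f(x)$. Let $\hat p(\cdot|\theta,Z)$ be $\hat p_E(\theta)$ conditioned on the cell $f^{-1}(Z)$. The chain rule for $L$ and Assumption~\ref{asp:masked} give
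$$
\EE[-\log\hat p(x|\theta,Z)]\le\Ent(x|Z,C)+\epsilon_p.
$$
Let $\bar E_z=\sum_v\pi^f(v|z)E_v$. By Jensen's inequality,
$$
\log\sum_{v\in f^{-1}(z)}\exp(E_v^T\theta)\ge\bar E_z^T\theta+\Ent(\pi^f(\cdot|z)),
$$
so $\EE[-\log\hat p(x|\theta,Z)]\ge\Ent(x|Z)-\EE[(E_x-\bar E_Z)^T\theta]$. The vector $E_x-\bar E_Z$ is a function of $x$ with norm at most $2r$. Combining the two bounds,
$$
I(x;C|Z)\le\epsilon_p+\EE\left[(E_x-\bar E_Z)^T\EE[\theta|x]\right]\le\epsilon_p+2r\bar B=\epsilon_p+\epsilon.
$$

\subsection{Proof of Corollaries~\ref{cor:contraction} and \ref{cor:downstream}}
For Corollary~\ref{cor:contraction}, take $Q$ from Theorem~\ref{thm:stable} with $\eta=1/2$. Set $\Theta_j(X)=\sqrt{q_j(X)/2}\in\RR^d$ and $h(\theta)=2\theta^2$, coordinatewise. Euclidean distances between these vectors equal Hellinger distances between the predictions. By \eqref{eq:modulus},
$$
\|\Theta(X)-\Theta(Y)\|_F^2\le\#\{j:x_j\ne y_j\}\log(500md).
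$$
Thus $\Tcal(\Psi;X)=\kappa\Psi+(1-\kappa)\Theta(X)$ is a driven representation with the stated factor. Conversely, the fixed points of any driven representation satisfy $(1-\kappa)\|\Theta(X)-\Theta(Y)\|_F\le1$ when $X,Y$ differ in one token. Hence $\sum_jH^2(q_j(X),q_j(Y))\le(1-\kappa)^{-2}$. Now apply Theorem~\ref{thm:lower} with $\epsilon=\log2$ to the graph of single substitutions on prompts of length $n=\lceil m/2\rceil$, for which $\lambda=n(d-1)$.

For Corollary~\ref{cor:downstream}, part (a) and the bound on $\TV(P,Q)$ follow from $Q\ge(1-\eta)P$. The count in (b) follows from $\TV^2\le2D_B$ and Theorem~\ref{thm:stable}(c). In (c), each difference of scores is at most the average total variation distance between the corresponding predictions. The first bound then follows from Pinsker's and Jensen's inequalities with $L(P;Q)\le\eta'$, and the second from $\TV^2\le2H^2$ and \eqref{eq:modulus}.

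\subsection{Proof of Theorem~\ref{thm:hard}}
Let $k=\lceil m^{\alpha/3}\rceil$. By \citet{hastad1999}, the hypothesis gives polynomial-time maps $g:\{0,1\}^k\to\{0,1\}^{m-k}$ such that, for uniform $a$, polynomial-size circuits distinguish $g(a)$ from a uniform string with vanishing advantage. Let $P_m$ be the distribution of $X=a\,g(a)$. Its conditional distributions are computable in polynomial time. Put $Y=0^kg(a)$, and for any sequence $X'$ define
$$
A(X')={1\over m-k}\sum_{j>k}q_j(x'_j|X').
$$
The tokens after position $k$ are determined by $a$, so $\EE\sum_{j>k}-\log q_j(x_j|X)\le m/10$. Jensen's inequality gives $\EE A(X)\ge\exp\{-m/(10(m-k))\}\ge0.9$ for large $m$. If $c$ is uniform, then $\EE A(0^kc)=1/2$. Since $A$ is computed by a polynomial-size circuit and takes values in $[0,1]$, pseudorandomness gives $\EE A(Y)\le0.6$ for large $m$. Hence $A(X)-A(Y)\ge0.3$ for some $a$. The two sequences agree after position $k$, so $\TV^2\le2H^2$ and the Cauchy--Schwarz inequality give
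$$
\sum_jH^2\left(q_j(X),q_j(Y)\right)\ge0.045(m-k).
$$
The square root of the left side satisfies the triangle inequality, and $X$ is joined to $Y$ by at most $k$ single substitutions. For one of these substitutions the sum is at least $0.045(m-k)/k^2$, which exceeds $m^{1-\alpha}$ for large $m$.
\end{appendices}
\end{document}
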